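# The Conditional Mutual Information of Realizable VC Learning: A Sharp Trade-Off for Proper Learners and a Log-Star Bound for Improper Ones

Claude

*Autonomous unpublished manuscript*

## Abstract

Steinke and Zakynthinou (2020b) conjectured that every class of VC dimension $d$ has a learner with conditional mutual information (CMI) $O(d)$ that makes $O(d)$ mistakes on any realizable sample of size $n$. The conjecture is false for proper learners, but the price of properness has remained unknown. For improper learners, the best general bound linear in $d$ has remained $O(d\log(n/d))$.

We settle the proper case. With a CMI budget $a$ between the orders $d$ and $d\log(n/d)$, the minimax number of training mistakes is $\Theta(d^2\log^2(n/d)/a)$. We then show that improper learners avoid almost all of this cost. They can keep CMI $O(d)$ while replacing the logarithm by any fixed iterated logarithm. They can also fit the sample exactly with CMI $O(d(\log^*(n/d))^2)$. This proves the improper conjecture up to a squared log-star factor, which we do not remove. The learners are built recursively from a two-level tempered posterior.

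## 1 Introduction

Information-theoretic generalization bounds control the test error of a learner by what its output reveals about its sample. Ordinary mutual information cannot explain the learnability of VC classes, since it must be unbounded even for thresholds (Bassily et al., 2018; Livni and Moran, 2020). Steinke and Zakynthinou (2020a) therefore introduced CMI, which measures what the output reveals about which half of a known supersample was used for training. They showed that every VC class has an empirical risk minimizer with CMI $O(d\log n)$. The resulting risk bound misses the optimal rate $d/n$ by a logarithm. In a COLT open problem, they conjectured that the logarithm disappears if $O(d)$ training mistakes are allowed (Steinke and Zakynthinou, 2020b).

One line of work concerns proper learners, whose output must belong to the class. Haghifam et al. (2021) refuted the conjecture for them. Their argument uses the sample complexity of proper learning (Bousquet et al., 2020), so it cannot force more than order $d\log(n/d)$ mistakes. It does not determine the accuracy attainable with CMI $O(d)$.

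A second line removes the logarithm for special classes. Haghifam et al. (2021) obtain CMI $O(s)$ for classes with star number $s$ or with a stable compression scheme of size $s$.

A third line changes the information measure. Hanneke and Wang (2026) attain the optimal rate with *evaluated* CMI $O(d)$. Evaluated CMI counts only the losses on the supersample. It can be much smaller than the CMI of the classifier itself, which is the quantity in the conjecture.

We study that original quantity for arbitrary VC classes. The table summarizes the results, with $N=1+n/d$.

| Learner | CMI | Expected training mistakes |
|---|---|---|
| Proper (Steinke and Zakynthinou, 2020a) | $O(d\log N)$ | $0$ |
| Proper (Theorems 4.1 and 4.2) | $O(a)$, for $d\le a\ll d\log N$ | $\Theta(d^2\log^2N/a)$ |
| Improper (Theorem 5.1) | $O(k^2d)$ | $O(k^2d(\log^{(k)}N)^2)$ |
| Improper (Theorem 5.2) | $O(d(\log^*N)^2)$ | $0$ |

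**Contributions.** **(i)** In Section 3 we construct a posterior that has CMI $O(d)$ and is accurate both on a sample and on a designated subsample, however small. **(ii)** In Section 4 we determine the trade-off between CMI and accuracy for proper learners. **(iii)** In Section 5 we apply the posterior recursively and reduce the overhead of consistent learning from $\log N$ to $(\log^*N)^2$. All proofs are in Section 7.

## 2 Background

### 2.1 Notation and assumptions

Let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ have VC dimension at most $d$, where $1\le d\le n$. A *sample* $B$ is a finite indexed family of labeled examples, and $B-i$ is $B$ without example $i$. We write $m_B(h)$ for the number of mistakes of $h$ on $B$. The sample is *realizable* if $m_B(h)=0$ for some $h\in\mathcal H$. A distribution is realizable if some $h\in\mathcal H$ has zero risk under it.

Define
$$L(y)=1+\ln y,\qquad \ell_0=N=1+n/d,\qquad \ell_{j+1}=L(\ell_j),\qquad \ell=\ell_1 .$$
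The sequence $(\ell_j)$ is nonincreasing and at least $1$. Its term $\ell_k$ is our version of the iterated logarithm $\log^{(k)}N$. As usual, $\log^*N$ is the number of applications of $\log_2$ needed to bring $N$ to at most $1$.

Following Steinke and Zakynthinou (2020a), we fix a well-ordering of $\mathcal H$. Group the hypotheses by their predictions on $B$, and let $\mathcal H_B$ consist of the first member of each group. With $\sigma(B)=1+|B|/d$, the Sauer–Shelah lemma gives
$$\ln|\mathcal H_B|\le d\,L(\sigma(B)).\tag{1}$$
We have $\mathcal H_{B-i}\subseteq\mathcal H_B$. A hypothesis $h\in\mathcal H_B$ is missing from $\mathcal H_{B-i}$ exactly when an earlier member of $\mathcal H_B$ differs from it, on $B$, only at example $i$.

### 2.2 Conditional mutual information

A *supersample* $\tilde z$ consists of $n$ pairs of examples. A uniform $U\in\{0,1\}^n$ selects one example from each pair to form the training sample $S=\tilde z_U$. The other examples form the ghost sample $S'$. For a randomized learner $\mathcal A$, let
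$$\mathrm{CMI}(\mathcal A)=\sup_{\tilde z}I(\mathcal A(\tilde z_U);U),\qquad \mathrm{CMI}_{\mathcal D}(\mathcal A)=I(\mathcal A(\tilde Z_U);U\mid\tilde Z),$$
where $\tilde Z$ has i.i.d. entries from $\mathcal D$.

Our upper bounds concern the larger quantity $\mathrm{CMI}(\mathcal A)$, and they cover supersamples that are not realizable. They involve only finitely supported distributions. Consequences for a general $\mathcal D$ assume the usual measurability. Our lower bound concerns $\mathrm{CMI}_{\mathcal D}$ for realizable $\mathcal D$.

We use the Donsker–Varadhan inequality in the following form. If $\mathbb E_U e^{G(w,U)}\le e^\gamma$ for every fixed $w$, then
$$\mathbb E\,G(W,U)\le I(W;U)+\gamma.\tag{2}$$

### 2.3 Three standard inequalities

For nonnegative, finitely supported functions, write $\mathrm{Hel}(P,Q)=\sum_w(\sqrt{P(w)}-\sqrt{Q(w)})^2$. The first lemma follows from the logarithmic Sobolev inequality of Gross (1975).

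**Lemma 2.1.** *Let $\mathcal A$ output a draw from $\rho_S$, where the finitely supported law $\rho_S$ is defined for samples of sizes $n$ and $n-1$. Then*
$$\mathrm{CMI}(\mathcal A)\le2\sup_{|S|=n}\sum_{i}\mathrm{Hel}(\rho_S,\rho_{S-i}).$$

The second is the subadditivity of the squared Hellinger distance (Jayram, 2009; Foster et al., 2024), with an unoptimized constant.

**Lemma 2.2.** *Let $P$ and $Q$ be laws of $(W_1,\dots,W_T)$ generated by finitely supported kernels $P_t$ and $Q_t$. Then*
$$\mathrm{Hel}(P,Q)\le17\sum_t\mathbb E_P\,\mathrm{Hel}\big(P_t(\cdot\mid W_{<t}),Q_t(\cdot\mid W_{<t})\big).$$

The third is the weighted form of the one-inclusion density bound (Haussler et al., 1994; Haussler, 1995). An *edge* of $V\subseteq\{0,1\}^m$ is a pair of its members that differ in exactly one coordinate.

**Lemma 2.3.** *If $V$ has VC dimension at most $d$ and $u:V\to[0,\infty)$, then*
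$$\sum_{\text{edges }\{v,v'\}}\min\{u(v),u(v')\}\le d\sum_{v\in V}u(v).$$

## 3 A two-level posterior is accurate on two scales at cost $O(d)$

> **Section Overview.** We define a posterior for a sample $B$ and a focus set $F\subseteq B$. Proposition 3.2 bounds its sensitivity to the removal of examples. Proposition 3.3 and Corollary 3.4 show that its accuracy on $F$ is governed by the size of $F$ alone.

Fix $a\ge d$, and penalize $m$ mistakes by
$$\varphi(m)=\sqrt{a(a+m)}-a.$$
For integers $m\ge1$, the increment $\delta(m)=\varphi(m)-\varphi(m-1)$ is at most $\sqrt a/(2\sqrt{a+m-1})$. Hence
$$0\le\delta(m)\le\tfrac12,\qquad m\,\delta(m)^2\le a/4.\tag{3}$$
The effective temperature thus rises with the number of mistakes. This will let us bound the information without assuming realizability.

**Definition 3.1.** Let $F\subseteq B$, $R=B\setminus F$ and $\lambda\in(0,1]$. Partition $\mathcal H_B$ into *cells* according to the predictions on $F$. For a cell $c$ and $h\in c$, put
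$$w(h)=e^{-\varphi(m_R(h))},\qquad Z_c=\sum_{h\in c}w(h),\qquad \omega_c=e^{-\varphi(m_F(c))}Z_c^{\lambda},\qquad u(h)=\omega_c\frac{w(h)}{Z_c},$$
where $m_F(c)$ is the common value of $m_F$ on $c$. The *two-level posterior* is $\rho_{B,F,\lambda}=u/\|u\|_1$.

It first draws a cell with probability proportional to $\omega_c$, and then draws a member of that cell with probability proportional to $w$. This form is familiar from nested logit models (McFadden, 1978) and multiscale Gibbs distributions (Asadi and Abbe, 2020). The property we need is that its sensitivity depends on neither $\lambda$ nor the sample sizes.

**Proposition 3.2.** *For all $F\subseteq B$, realizable or not, and all $\lambda\in(0,1]$,*
$$\sum_{i\in B}\mathrm{Hel}(\rho_{B,F,\lambda},\rho_{B-i,F-i,\lambda})\le140\,a.$$

**Proposition 3.3.** *Let $B$ be realizable, let $h\sim\rho_{B,F,\lambda}$, and put $V=\varphi(m_F(h))+\lambda\varphi(m_R(h))$. For every $t\ge0$,*
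$$\mathbb P\big(V>\ln|\mathcal H_F|+\lambda\ln|\mathcal H_B|+t\big)\le e^{-t}.$$

**Corollary 3.4.** *Take $a=d$. Let $F\subseteq B$ be random realizable samples with $\mathbb E\sigma(B)\le M$ and $\mathbb E\sigma(F)\le M'\le M$. Set $\lambda=L(M')/L(M)$ and draw $h\sim\rho_{B,F,\lambda}$. Then*
$$\mathbb E[1+m_F(h)/d]\le20L(M')^2,\qquad \mathbb E[1+m_R(h)/d]\le20L(M)^2.$$

**Insight 1.** With $\lambda=1$, a cell that fits $F$ badly can dominate merely by containing many hypotheses. Tempering $Z_c$ limits this advantage. Removing an example from $F$ then merges neighboring cells. A merger moves mass comparable only to that of the *lighter* cell, and Lemma 2.3 bounds the sum of these masses.

## 4 Proper learners pay a squared logarithm

> **Section Overview.** Theorem 4.1 gives a proper learner for each information budget. Theorem 4.2 shows that its accuracy is optimal up to constants.

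With $F=\varnothing$ and $\lambda=1$, Definition 3.1 becomes
$$\rho_S(h)\propto\exp\!\big(-\sqrt{a(a+m_S(h))}\big),\qquad h\in\mathcal H_S.\tag{4}$$

**Theorem 4.1.** *For $d\le a\le d\ell$, the proper learner (4) has $\mathrm{CMI}\le280a$. On every realizable sample $S$ of size $n$,*
$$\mathbb E\,m_S(h)\le12\,d^2\ell^2/a.$$

**Theorem 4.2.** *There is an absolute constant $c_0>0$ with the following property. Whenever $d\le a\le c_0d\ell$, there is a finite class of VC dimension $d$, depending only on $n$ and $d$, such that every proper learner with $\mathrm{CMI}_{\mathcal D}(\mathcal A)\le a$ for all realizable $\mathcal D$ satisfies*
$$\mathbb E_{S\sim\mathcal D^n}\,m_S(\mathcal A(S))\ge c_0\,d^2\ell^2/a$$
*for some realizable $\mathcal D$.*

The hard class is a product of singleton classes, a standard obstruction to proper learning (see Bousquet et al., 2020). We randomize the point masses with a steeply tilted prior, in the spirit of the selection lower bounds of Steinke and Ullman (2017).

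Larger budgets need no new argument. The first empirical risk minimizer always belongs to $\mathcal H_{\tilde z}$, so its CMI is at most $2d\ell$ (Steinke and Zakynthinou, 2020a).

**Insight 2.** At CMI $O(d)$, the minimax training error of proper learning is $\Theta(d\log^2N/n)$. This exceeds the worst-case test error of empirical risk minimization by a full logarithm. The information constraint therefore has a cost beyond the statistical cost of properness.

## 5 Recursive committees reduce the logarithm to log-star

> **Section Overview.** We combine draws from the two-level posterior into a sequence of committees. Theorem 5.1 analyzes a recursion of depth $k$. Theorem 5.2 chooses the depth and corrects the remaining mistakes.

Take $a=d$, fix $k\ge1$, and set $M_j=4000k^2\ell_j^2$. Start from $B_0=S$. For $s=0,\dots,k-1$, build committee $s$ as follows.

1. Set $F_{s,s}=B_s$.
2. For $t=s,\dots,k-1$, draw
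$$h_{s,t}\sim\rho_{B_s,\;F_{s,t},\;L(M_t)/L(M_s)},$$
and let $F_{s,t+1}$ consist of the examples of $F_{s,t}$ that $h_{s,t}$ misclassifies.
3. Let $B_{s+1}$ consist of the examples of $B_s$ on which $h_{s,s},\dots,h_{s,k-1}$ do not all agree.

The output $g$ labels an input according to the first committee that is unanimous on it. The last committee has a single member, so $g$ is always defined.

For $k=2$, the output is a majority of three, with the filtering pattern of Schapire (1990). Simon (2015) used sequentially trained voters to obtain iterated logarithms in risk bounds. The difficulty here is to keep the information revealed by each voter at $O(d)$.

**Theorem 5.1.** *This learner has $\mathrm{CMI}\le4760\,k^2d$. On every realizable sample $S$ of size $n$,*
$$\mathbb E\,m_S(g)\le2000\,k^2d\,\ell_k^2.$$

**Theorem 5.2.** *There is an absolute constant $C$ such that every class of VC dimension at most $d$ has, for every $n\ge d$, a learner that makes no mistakes on any realizable sample and satisfies*
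$$\mathrm{CMI}(\mathcal A)\le C\,d\,(\log^*N)^2.$$

**Discussion**

- A consistent learner has expected risk at most $\mathrm{CMI}_{\mathcal D}/(n\ln2)$ (Steinke and Zakynthinou, 2020a). By Theorem 5.2, the CMI of the whole classifier certifies the optimal rate $d/n$ up to a factor $O((\log^*N)^2)$.
- Three voters already beat every proper learner on the class of Theorem 4.2. At CMI $O(d)$ they make $O(d\ell_2^2)$ mistakes, whereas proper learners make $\Omega(d\ell_1^2)$.
- Both levels of the posterior are used. Accuracy on $F_{s,t}$ shrinks the set on which a committee is unanimously wrong. Accuracy on $B_s$ shrinks the set passed to the next committee.

## 6 Conclusions and limitations

We have determined, up to constants, how proper learners trade CMI against training error for budgets of order $d$ and above. We have also shown that every VC class can be learned consistently with CMI $O(d(\log^*N)^2)$.

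We have not proved the $O(d)$ bound for improper learners with $O(d)$ mistakes, and that question remains open. Our construction pays $O(d)$ for each of its $k(k+1)/2$ voters, so removing the last factor would require a different construction or a way to share this cost. The learners also enumerate $\mathcal H_B$ and are not computationally efficient in general.

## 7 Appendix

### 7.1 Proofs for Section 2

**Proof of Lemma 2.1.** Gross's inequality states that every $f:\{0,1\}^n\to\mathbb R$ satisfies
$$\mathrm{Ent}(f^2)\le\tfrac12\sum_i\mathbb E\big(f(U)-f(U^{(i)})\big)^2.$$
Here $U^{(i)}$ is $U$ with bit $i$ flipped, and $\mathrm{Ent}(Y)=\mathbb E[Y\ln Y]-\mathbb EY\ln\mathbb EY$.

Fix $\tilde z$, write $S^{(i)}=\tilde z_{U^{(i)}}$, and apply the inequality to $f_w(U)=\sqrt{\rho_S(w)}$. Summing over $w$ gives
$$I(\mathcal A(S);U)=\sum_w\mathrm{Ent}(f_w^2)\le\tfrac12\sum_i\mathbb E\,\mathrm{Hel}(\rho_S,\rho_{S^{(i)}}).$$
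Since $S-i=S^{(i)}-i$,
$$\mathrm{Hel}(\rho_S,\rho_{S^{(i)}})\le2\,\mathrm{Hel}(\rho_S,\rho_{S-i})+2\,\mathrm{Hel}(\rho_{S^{(i)}},\rho_{S^{(i)}-i}).$$
The two terms on the right have the same expectation, which proves the lemma. ∎

**Proof of Lemma 2.2.** Let $\psi(y)=2y^2/(1+y^2)$, so that $\psi(1)=1$ and $0\le\psi(y)\le\min\{y,2\}$. Since $\psi(y)=1+\tanh(\ln y)$, we have $0\le y\psi'(y)\le1$ and $|y^2\psi''(y)|\le2$. For all $y,r\ge0$,
$$\psi(yr)\ge\psi(y)+y\psi'(y)(r-1)-8(r-1)^2.$$
For $r\ge1/2$ this follows from Taylor's theorem in $r$. For $r<1/2$ the right side is nonpositive.

Under $P$, put $r_t=\sqrt{Q_t(W_t\mid W_{<t})/P_t(W_t\mid W_{<t})}$ and $\Lambda_t=r_1\cdots r_t$. Let $\Delta_t$ be the squared Hellinger distance between the two kernels at step $t$. Then
$$\mathbb E[r_t-1\mid W_{<t}]=-\Delta_t/2,\qquad \mathbb E[(r_t-1)^2\mid W_{<t}]\le\Delta_t.$$
Thus $\mathbb E\psi(\Lambda_t)\ge\mathbb E\psi(\Lambda_{t-1})-\frac{17}2\mathbb E\Delta_t$. Sum over $t$ and use $\mathrm{Hel}(P,Q)=2-2\mathbb E\Lambda_T\le2-2\mathbb E\psi(\Lambda_T)$. ∎

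**Proof of Lemma 2.3.** A subset of the cube with VC dimension at most $d$ has at most $d$ times as many edges as vertices (Haussler et al., 1994). Apply this to $\{v:u(v)>t\}$ and integrate over $t>0$. ∎

### 7.2 Proofs for Section 3

**Proof of Proposition 3.2.** Let $u'_i$ be the unnormalized weights for $(B-i,F-i)$, extended by zero to $\mathcal H_B$. We pass through intermediate weights $u_i$. They are given by Definition 3.1 with the original hypotheses and cells, but with mistakes on example $i$ left uncounted.

*Step 1: forgetting the loss of example $i$.* We use the inequality $(e^{v/2}-1)^2\le v^2$ for $|v|\le1/2$.

For $i\in F$, let $s_i(h)=\delta(m_F(h))$ if $h$ errs on $i$, and $s_i(h)=0$ otherwise. Then $u_i=ue^{s_i}$. By (3), $\sum_{i\in F}s_i(h)^2\le a/4$. Therefore
$$\sum_{i\in F}\mathrm{Hel}(u,u_i)\le\tfrac a4\|u\|_1.$$

For $i\in R$, define $s_i$ in the same way with $m_R$ in place of $m_F$. Let $\mathbb E_c$ denote the average over cell $c$ with weights $w/Z_c$, and put $t_i(c)=\ln\mathbb E_ce^{s_i}\in[0,1/2]$. On $c$ we have
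$$u_i=u\exp\big(s_i-(1-\lambda)t_i(c)\big).$$
The exponent lies in $[-1/2,1/2]$, and its square is at most $s_i^2+t_i(c)^2$. Also $t_i(c)\le\mathbb E_c[e^{s_i}-1]\le2\mathbb E_cs_i$, so $t_i(c)^2\le4\mathbb E_cs_i^2$. Since $u$ is proportional to $w$ within each cell,
$$\sum_{i\in R}\mathrm{Hel}(u,u_i)\le5\sum_hu(h)\sum_{i\in R}s_i(h)^2\le\tfrac{5a}4\|u\|_1.$$
In both cases, $u_i\le e^{1/2}u$.

*Step 2: deleting hypotheses, for $i\in R$.* Each $h\in\mathcal H_B\setminus\mathcal H_{B-i}$ is the later endpoint of an edge $\{h,h'\}$ in direction $i$. Both endpoints lie in the same cell, and $h'$ survives. By (3),
$$u(h)\le e^{1/2}\min\{u(h),u(h')\}.$$

Suppose a cell has $u_i$-mass $\omega$, of which a fraction $\theta<1$ is deleted. The surviving weights are multiplied by $(1-\theta)^{\lambda-1}\ge1$. Their total rises from $(1-\theta)\omega$ to $(1-\theta)^\lambda\omega\le\omega$. The cell therefore contributes at most $2\theta\omega$ to $\|u_i-u_i'\|_1$, which is twice its deleted mass.

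Using $u_i\le e^{1/2}u$ and applying Lemma 2.3 to the predictions of $\mathcal H_B$ on $B$, we obtain
$$\sum_{i\in R}\|u_i-u'_i\|_1\le2e\,d\,\|u\|_1.$$

*Step 3: merging cells, for $i\in F$.* If a cell has no neighbor in direction $i$, none of its members is deleted, and $u'_i=u_i$ on it.

Now let $c,c'$ be cells whose predictions on $F$ differ only at $i$. Name them so that $Z=Z_c\ge Z'=Z_{c'}$. Let $\alpha$ be their common value of $e^{-\varphi(m_{F-i})}$. They merge into one cell, whose $w$-mass we call $Z''$.

A hypothesis is deleted only if it has a partner in the other cell with the same predictions on $B-i$, and hence the same weight $w$. Exactly one member of each such pair survives. Consequently $Z\le Z''\le Z+Z'$, and the survivors in $c$ have $w$-mass at least $Z-Z'$.

On those survivors, $u'_i=\alpha w(Z'')^{\lambda-1}\le\alpha wZ^{\lambda-1}=u_i$. Hence
$$\sum_{c\cup c'}\min\{u_i,u'_i\}\ge\alpha Z^\lambda\frac{Z-Z'}{Z+Z'}\ge\alpha Z^\lambda\Big(1-\frac{2Z'}{Z}\Big)\ge\alpha\big(Z^\lambda-2(Z')^\lambda\big),$$
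where the last step uses $Z'/Z\le(Z'/Z)^\lambda$. Each of $u_i$ and $u'_i$ has mass at most $\alpha(Z^\lambda+(Z')^\lambda)$ on $c\cup c'$. Together with (3), this gives
$$\sum_{c\cup c'}|u_i-u'_i|\le6\alpha(Z')^\lambda\le6e^{1/2}\min\{\omega_c,\omega_{c'}\}.$$
Apply Lemma 2.3 to the cells, viewed as vectors in $\{0,1\}^F$. Since $\sum_c\omega_c=\|u\|_1$,
$$\sum_{i\in F}\|u_i-u'_i\|_1\le6e^{1/2}d\,\|u\|_1.$$

*Step 4: normalizing.* We have $\mathrm{Hel}(u_i,u_i')\le\|u_i-u_i'\|_1$ and $2e+6e^{1/2}<16$. Steps 1–3 give
$$\sum_i\mathrm{Hel}(u,u'_i)\le2\big(\tfrac{3a}2+16d\big)\|u\|_1\le35a\|u\|_1.$$
Nonzero Euclidean vectors satisfy $\big\|x/\|x\|-y/\|y\|\big\|\le2\|x-y\|/\|x\|$. Taking $x=\sqrt u$ and $y=\sqrt{u'_i}$ completes the proof. ∎

**Proof of Proposition 3.3.** The cell containing a consistent hypothesis has $\omega_c\ge1$, so $\|u\|_1\ge1$.

Fix a threshold $v$. In a cell $c$, let $\bar Z\le Z_c$ be the $w$-mass of the hypotheses with $V>v$. If there are any such hypotheses, their $u$-mass is
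$$e^{-\varphi(m_F(c))}\bar Z Z_c^{\lambda-1}\le e^{-\varphi(m_F(c))}\bar Z^\lambda\le|\mathcal H_B|^\lambda\max_{h\in c:\,V(h)>v}e^{-V(h)}\le|\mathcal H_B|^\lambda e^{-v}.$$
Summing over the $|\mathcal H_F|$ cells proves the claim. ∎

**Proof of Corollary 3.4.** The function $L^2$ is increasing and concave on $[1,\infty)$. By (1) and Jensen's inequality, the root mean squares of $\ln|\mathcal H_F|$ and $\ln|\mathcal H_B|$ are at most $dL(M')$ and $dL(M)$. Proposition 3.3 and Minkowski's inequality give
$$(\mathbb EV^2)^{1/2}\le dL(M')+\lambda dL(M)+\sqrt2\le(2+\sqrt2)\,dL(M').$$
When $a=d$, we have $1+m/d=(1+\varphi(m)/d)^2$. Both claims now follow from $\varphi(m_F)\le V$, $\varphi(m_R)\le V/\lambda$ and $(3+\sqrt2)^2<20$. ∎

### 7.3 Proofs for Section 4

**Proof of Theorem 4.1.** The CMI bound follows from Lemma 2.1 and Proposition 3.2. For $V=\varphi(m_S(h))$, Proposition 3.3 and (1) give $(\mathbb EV^2)^{1/2}\le d\ell+\sqrt2\le\frac52d\ell$. Since $m_S(h)=2V+V^2/a$ and $a\le d\ell$,
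$$\mathbb E\,m_S(h)\le5d\ell+\tfrac{25}4d^2\ell^2/a\le12d^2\ell^2/a.\qquad∎$$

**Proof of Theorem 4.2.** Set
$$K=\lfloor\sqrt{n/d}\rfloor,\qquad\kappa=4\sqrt{a/d}\ge4,\qquad J=\Big\lfloor\frac{\ln K}{28\kappa^2}\Big\rfloor.$$
Recall that $1\le a/d\le c_0\ell$. By taking $c_0$ small, we may assume that $K$ exceeds any given constant, that $\ln K\ge\ell/3$, and that $J\ge4$. Then
$$J\ge\frac{\ln K}{56\kappa^2}\ge\frac{d\ell}{2688\,a},\qquad dK\kappa^2J^2\le\frac n{J+1}.\tag{5}$$
The second inequality holds because $\kappa^2J^2(J+1)\le2(\ln K)^3\le K$.

*Step 1: the class and the distributions.* Let $\mathcal X=\{*\}\cup([d]\times[K])$. The hypotheses are the indicators of the sets $\{(b,v_b):b\in[d]\}$, with $(v_1,\dots,v_d)\in[K]^d$. Each hypothesis selects one point in each block $b$. The class has VC dimension $d$.

Give each point $(b,v)$ an independent *level* $j\in\{0,\dots,J\}$ with probability $\pi_j\propto e^{14\kappa^2j}$. Then condition on every block containing a point of level zero. For a point of level $j$, put $\mu_{b,v}=\kappa^2j^2$.

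The distribution $\mathcal D_\mu$ gives mass $\mu_{b,v}/n$ to $(b,v)$ and the remaining mass to $*$. All labels are zero. It is well defined by (5), and it is realizable by selecting points of level zero.

We have $\pi_0\ge\frac12e^{-14\kappa^2J}\ge1/(2\sqrt K)$. Comparing the binomial probabilities of one and two points of level zero gives, for each block,
$$\mathbb P(\text{exactly one point has level zero})\le\frac2{(K-1)\pi_0}\le\frac1{10}.\tag{6}$$

Draw $\mu$, draw the supersample from $\mathcal D_\mu$, and run the learner on $S$. Let $(b,v_b)$ be the selected points. Let $C_b$ and $C'_b$ be their counts in $S$ and $S'$. The number of training mistakes is $\sum_bC_b$. By (5), it suffices to rule out
$$\mathbb E\sum_bC_b\le aJ^2.\tag{7}$$
Assume (7). Since $\kappa^2(J-2)^2\ge4aJ^2/d$, Markov's inequality gives
$$\sum_b\mathbb P\big(C_b\ge\kappa^2(J-2)^2\big)\le d/4.\tag{8}$$

*Step 2: rarely seen points are heavier than they appear.* Fix a point $(b,v)$, and write its count in $S$ as $C=\kappa^2s^2$ with $s\ge0$. Condition on $S$, on the output, and on the levels of all other points. Given $S$, the output carries no further information about $\mu$.

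Suppose that $s<J-2$ and that another point of block $b$ has level zero. The conditional probability of level $j$ is then
$$p_j\propto\pi_j\,(\kappa^2j^2)^{C}\Big(1-\frac{\tau+\kappa^2j^2}n\Big)^{n_*}.$$
Here $\tau$ is the sum of the other values of $\mu$, $n_*\le n$ is the count of $*$, and $0^0=1$.

By (5), the logarithm of the last factor has derivative at least $-(1+1/J)$ with respect to $\kappa^2j^2$. For $1\le j<J$, using $\ln(1+1/j)\ge1/(j+1)$, we get
$$\ln\frac{p_{j+1}}{p_j}\ge\kappa^2\Big(14+\frac{2s^2}{j+1}-(2j+3)\Big)\ge\kappa^2\big(9-4(j-s)\big).$$
The last step uses $s^2/(j+1)\ge2s-(j+1)$.

Thus $p_{j+1}\ge e^{\kappa^2}p_j$ for $1\le j\le s+2$. The same holds for $j=0$: either $C>0$ and $p_0=0$, or $C=0$ and $p_1\ge e^{12\kappa^2}p_0$. Since $s+2<J$, summing a geometric series gives
$$\sum_{j\le s+2}p_j\le\frac1{e^{\kappa^2}-1}.$$
Outside an event of this conditional probability, $\sqrt{\mu_{b,v}}>\sqrt C+2\kappa$. Summing over the events $\{v_b=v\}$ and using (6), we obtain
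$$\mathbb P\Big(C_b<\kappa^2(J-2)^2,\ \sqrt{\mu_{b,v_b}}\le\sqrt{C_b}+2\kappa\Big)\le\frac1{10}+\frac1{e^{\kappa^2}-1}.\tag{9}$$

*Step 3: the ghost sample detects the difference.* Given $\mu$, $S$ and the output, $C'_b$ is binomial with mean $\nu=\mu_{b,v_b}$. Suppose that $\sqrt\nu>\sqrt{C_b}+2\kappa$. By Chebyshev's inequality, with probability at least $1-\kappa^{-2}$,
$$C'_b\ge\nu-\kappa\sqrt\nu\ge(\sqrt\nu-\kappa)^2.$$
In that case
$$G_b:=\frac{C'_b-C_b}{\sqrt{C_b+C'_b}}\ge\sqrt{C'_b}-\sqrt{C_b}\ge\kappa.$$
We set $G_b=0$ when both counts vanish. Let $G=\sum_b\max\{G_b,0\}$. Since $\frac1{10}+\frac1{e^{16}-1}+\frac1{16}<\frac14$, inequalities (8) and (9) give
$$\mathbb EG\ge\kappa d/2.\tag{10}$$

*Step 4: this difference requires information.* Fix a supersample and a hypothesis, and let $U$ be uniform. The totals $T_b=C_b+C'_b$ do not depend on $U$.

For $A\subseteq[d]$, give weight $T_b^{-1/2}$ to each occurrence of $(b,v_b)$ with $b\in A$, and weight zero to all other entries. Then $\sum_{b\in A}G_b$ is a Rademacher sum whose coefficients are the differences of the weights within each pair. The weights are nonnegative and their squares sum to at most $d$. Hence the squared coefficients also sum to at most $d$. Since $G=\max_A\sum_{b\in A}G_b$,
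$$\mathbb E_Ue^{tG}\le2^de^{t^2d/2}\qquad(t\ge0).$$
Apply (2) with $t=\kappa/2$, and average over the supersample and $\mu$. By (10),
$$\mathbb E_\mu\,\mathrm{CMI}_{\mathcal D_\mu}(\mathcal A)\ge\kappa^2d/8-d\ln2=2a-d\ln2>a.$$
This contradicts the information budget, so (7) fails. Some $\mathcal D_\mu$ therefore yields more than $aJ^2\ge d^2\ell^2/(2688^2a)$ expected mistakes. ∎

### 7.4 Proofs for Section 5

**Proof of Theorem 5.1.**

*Information.* Run the same procedure on $S-i$, keeping the parameters $M_j$ unchanged. Once the earlier hypotheses are fixed, whether an example belongs to $B_s$ or $F_{s,t}$ depends on that example alone. Removing example $i$ therefore changes the next kernel only by removing $i$ from these two sets.

For every history, Proposition 3.2 bounds the sum over $i$ of the resulting squared Hellinger distances by $140d$. There are $k(k+1)/2\le k^2$ draws. By Lemmas 2.1 and 2.2, the full list of hypotheses has CMI at most $2\cdot17\cdot140\,k^2d=4760k^2d$. The classifier $g$ is a function of that list.

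*Accuracy.* We have
$$L(M_j)\le\big(1+\ln(4000k^2)\big)\,\ell_{j+1}\le10\sqrt k\,\ell_{j+1},$$
and hence
$$40k\,L(M_j)^2\le M_{j+1}.\tag{11}$$

We prove by induction that $\mathbb E\sigma(B_s)\le M_s$ and $\mathbb E\sigma(F_{s,t})\le M_t$. Initially $\sigma(B_0)=N\le M_0$, and each stage starts with $F_{s,s}=B_s$.

Suppose both bounds hold at $(s,t)$. Since $M_t\le M_s$, Corollary 3.4 and (11) give
$$\mathbb E\sigma(F_{s,t+1})\le20L(M_t)^2\le\frac{M_{t+1}}{2k},\qquad\frac{\mathbb E\,m_{B_s}(h_{s,t})}d\le40L(M_s)^2-2.\tag{12}$$
Every example of $B_{s+1}$ is misclassified by some member of committee $s$. Therefore
$$\mathbb E\sigma(B_{s+1})\le1+(k-s)\big(40L(M_s)^2-2\big)\le M_{s+1},$$
which completes the induction.

If $g$ errs on a training example, let $s$ be the first committee unanimous on it. The example belongs to $B_s$, and every member of that committee misclassifies it. It thus belongs to $F_{s,k}$. By (12),
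$$\mathbb E\,m_S(g)\le\sum_{s<k}\mathbb E|F_{s,k}|\le dM_k/2=2000k^2d\,\ell_k^2.\qquad∎$$

**Proof of Theorem 5.2.** Take $k=\log^*N\ge1$. Since $L(y)\le\log_2y$ for $y\ge10$ and $(\ell_j)$ is nonincreasing, we have $\ell_k\le10$.

Construct $g$ as in Theorem 5.1, and let $\chi$ indicate that $S$ is realizable. If $\chi=1$, obtain $g'$ by correcting $g$ on the training inputs that it misclassifies. Otherwise let $g'=g$. The learner outputs $g'$, which fits every realizable sample exactly.

Fix a supersample, and put $I=I(g;U)\le4760k^2d$. Given $g$, the classifier $g'$ is determined by $\chi$ and, when $\chi=1$, by a subset of the supersample entries that $g$ misclassifies. The number of those entries is $m_S(g)+m_{S'}(g)$, which is determined by $g$. Bounding the conditional entropy of $g'$ given $g$ accordingly,
$$I(g';U)\le I+(\ln2)\Big(1+\mathbb E\big[\chi\,(m_S(g)+m_{S'}(g))\big]\Big).\tag{13}$$
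Theorem 5.1 holds for each realizable sample, so $\mathbb E[\chi\,m_S(g)]\le2\cdot10^5k^2d$.

It remains to bound the ghost mistakes. Let $\Gamma=\frac12m_{S'}(g)-2m_S(g)$. For a fixed classifier, $\mathbb E_Ue^\Gamma$ is a product over the pairs. Each factor is $1$, $(e^{1/2}+e^{-2})/2$ or $e^{-3/2}$, and so is at most $1$.

Thus $\mathbb E_Ue^{\max\{\Gamma,0\}}\le2$, and (2) gives $\mathbb E\max\{\Gamma,0\}\le I+\ln2$. It follows that
$$\mathbb E[\chi\,m_{S'}(g)]\le4\,\mathbb E[\chi\,m_S(g)]+2(I+\ln2).$$
Every term of (13) is therefore $O(k^2d)$, uniformly over the supersample. ∎
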